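# The Complexity of Separating Generalized Cross Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the γ-connected assignment problem, the vertices of a graph are colored at minimum cost so that color $q$ has at most $\gamma_q$ components. Poggi de Aragão and Uchoa strengthened their cut formulation with cross inequalities, which can be separated in polynomial time. They also proposed generalized cross inequalities, but gave no separation procedure for them. We show that deciding whether a point of the linear relaxation violates a generalized cross inequality is strongly NP-complete. This holds with two colors, both on graphs of maximum degree five and on graphs that become planar when four vertices are deleted. With three colors on general graphs, even the resulting linear programming bound is NP-hard to compute. On planar graphs, in contrast, we find an inequality most violated by a given point of the relaxation in polynomial time, for any number of colors. The degree of the polynomial is large.

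**Keywords:** Assignment, Separation, Disjoint Paths, Planar Graphs, Integer Programming

## 1 Introduction

Let $G=(V,E)$ be a graph, let $K=\{1,\dots,k\}$ be a set of colors, and let $c_{iq}$ be the cost of giving color $q$ to vertex $i$. The *γ-CONNECTED ASSIGNMENT PROBLEM* (γ-CAP) of Poggi de Aragão and Uchoa [14] asks for a cheapest coloring in which each color $q$ induces at most $\gamma_q$ components.

Their formulation replaces each edge by two opposite arcs and adds a root $0$ with an arc to every vertex. It has assignment variables $x_{iq}\ge0$ and arborescence variables $y^q_{ji}\ge 0$. Write $f_q(S)$ for the sum of $y^q$ over all arcs entering $S\subseteq V$, root arcs included. The linear relaxation is

$$
\text{(F1)}\quad \sum_{q\in K}x_{iq}=1,\qquad f_q(V)\le\gamma_q,\qquad f_q(\{i\})=x_{iq},\qquad f_q(S)\ge x_{iq}\ \ (i\in S\subseteq V).
$$

An $(a,c;b,d)$-*linkage* is a pair of vertex-disjoint paths, one from $a$ to $c$ and one from $b$ to $d$.

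**Definition 1 ([14])** *Let $q_1\ne q_2$ be colors, and let $s_1,t_1,s_2,t_2\in S\subseteq V$ be distinct vertices, called terminals. If $G[S]$ has no $(s_1,t_1;s_2,t_2)$-linkage, then*

$$x_{s_1q_1}+x_{t_1q_1}+x_{s_2q_2}+x_{t_2q_2}\le 1+f_{q_1}(S)+f_{q_2}(S)$$

*is a* **generalized cross inequality** *(GCI). Its violation is the left side minus the right side.*

**Example 1** *Take the union of the paths $a\,p_1p_2\,c$, $\ a\,p_3p_4\,c$, $\ b\,p_1p_3\,d$ and $b\,p_2p_4\,d$. This graph can be drawn with $a,b,c,d$ on the outer face in this order, so it has no $(a,c;b,d)$-linkage. Give the first two paths color 1 and the last two color 2, each with weight $1/2$. The resulting point satisfies F1, but the GCI with $S=V$ has left side 4 and right side 3.*

When $S=V$ and $\gamma_{q_1}=\gamma_{q_2}=1$, the right side may be replaced by 3. This gives the simple *cross inequalities*, which [14] separates in polynomial time with the two paths algorithm of Shiloach [15]. In the experiments of [14] they help greatly for two colors and little for many colors. The generalized class is proposed there as the remedy, but its separation is left open, and we know of no later treatment.

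We show that polynomial separation does not extend to the generalized class on arbitrary graphs, unless P = NP (Theorem 1). A promised violation of some fixed constant size does not help (Theorem 2). For $k\ge3$ and $\gamma=(1,\dots,1)$, the bound given by F1 and all GCIs is NP-hard to compute by any method (Theorem 3). Polynomial separation does extend to planar graphs, which cover both motivating applications of [14] (Theorem 4). The hard graphs of Theorem 1 are only four vertex deletions away from that class.

The closest work on separation is by Moura, Yaman and Leus [12], who study other inequalities involving several connected classes. They prove NP-hardness for their multiway inequalities when the defining stable set is given, and polynomiality for their pairing inequalities on trees. Grötschel, Martin and Weismantel [8] study the separation of alternating cycle inequalities, which express a similar crossing obstruction in Steiner tree packing. For the traveling salesman problem, a superclass of the comb inequalities is separable on planar graphs [9], while comb separation is NP-hard in general [6].

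Planar cuts with connectivity requirements are treated by Bentert et al. [3]. Our subroutine in Lemma 9 adapts the dynamic program of Biedl et al. [4], which glues triangles in a straight-line drawing and analyzes the result by winding numbers. Recording crossing parities comes from homology covers [5], and combining a recursion with a finite automaton is standard [2].

Section 2 proves the lower bounds. Section 3 reduces separation to a deletion problem in a 2-connected graph. Section 4 develops a certificate for the absence of linkages in the plane, and section 5 finds a cheapest certificate.

## 2 NP-Hard Cases

We first state separation as a decision problem.

> **Generalized Cross Separation (GCS)**
> **Instance:** Graph $G$, integer $k$, vector $\gamma$, rational point $(x,y)$ satisfying F1.
> **Question:** Does $(x,y)$ violate some GCI?

**Theorem 1** *For every fixed $k\ge2$ and $\gamma$, GCS is strongly NP-complete on each of the following classes:*

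*(a) graphs that become planar when four vertices are deleted;*

*(b) graphs of maximum degree five.*

*This holds even for points that satisfy all simple cross inequalities.*

One construction serves all three lower bounds. Here and later we use the following consequence of F1:

$$f_q(S)=\sum_{i\in S}x_{iq}-\sum_{ij\in E(G[S])}(y^q_{ij}+y^q_{ji}).\tag{1}$$

When the colors under consideration are 1 and 2, we write $g=f_1+f_2$.

### 2.1 A Family of Fractional Solutions

Let $L$ be a cubic graph with $N$ vertices and no $K_4$ component. By the constructive form of Brooks' theorem [10], we can partition its vertices into independent sets $L_1,L_2,L_3$. The two smallest sets form a vertex cover of size at most $\lfloor 2N/3\rfloor$. So, when asking for a cover of size at most $h$, we may assume $h+1\le 2N/3$.

**The graph.** Start with Example 1, and subdivide the edges $ap_1$, $p_1p_2$, $p_2c$ into paths $P_1,P_2,P_3$. Call the result the *frame*, and let $P$ be the $a$–$c$ path $P_1P_2P_3$. To each $v\in L_i$ assign a subpath $I_v$ of $P_i$ with $\Delta$ edges. We use two layouts.

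- In the *short* layout, $\Delta=1$, nothing is subdivided, and $I_v=P_i$.
- In the *long* layout, the paths $I_v$ are pairwise vertex-disjoint and lie in the interiors of the $P_i$.

The graph $G$ consists of the frame, the graph $L$, and all edges from each $v$ to the vertices of $I_v$.

**Lemma 1** *For $C\subseteq V(L)$, the graph $G-C$ has no $(a,c;b,d)$-linkage iff $C$ is a vertex cover of $L$.*

**Proof:** If $C$ is a cover, the remaining vertices of $L$ are pairwise nonadjacent. Draw each of them beside its path $I_v$ in a bounded face of the frame, nesting them in the short layout. Then $a,b,c,d$ stay on the outer face in this order, so there is no linkage.

Otherwise some edge $uv$ remains, with $u\in L_i$, $v\in L_j$ and $i<j$. Follow $P$ from $a$ to the first vertex of $I_u$, pass through $u$ and $v$ to the last vertex of $I_v$, and continue along $P$ to $c$. This path misses the $b$–$d$ path of Example 1 through $p_i$. ∎

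**The point.** Put $w=1/(2N\Delta)$. The *red* trees are:

- for each $v\in V(L)$, the tree $R_v$ obtained from $P$ by replacing the edges of $I_v$ with the star from $v$ to $I_v$, with weight $w$;
- the path $P$, with weight $1/2-Nw$;
- the path $a\,p_3p_4\,c$, with weight $1/2$.

There are two *blue* trees, each of weight $1/2$. One is the union of $b\,p_1p_3\,d$, $\ P_1-a$ and $P_2-p_2$. The other is the union of $b\,p_2p_4\,d$ and $P_3-c$.

Finally we add *leaves*. For each $v\in V(L)$ fix an anchor in $I_v\setminus\{a,c\}$. Attach $v$ to its anchor in every tree that contains the anchor but not $v$. Now each vertex other than $a,b,c,d$ has red weight $1/2$ and blue weight $1/2$.

Turn each tree into an arborescence with one root arc. Let $\rho$ and $\beta$ be the weighted sums of the vertex and arc incidence vectors of the red and of the blue arborescences. Set

$$(x_{\cdot1},y^1)=\lambda\rho+(1-\lambda)\beta,\qquad (x_{\cdot2},y^2)=(1-\lambda)\rho+\lambda\beta,\qquad \lambda=\frac34+\frac{h+1}{8N}\le\frac56 .$$

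Each color is a convex combination of arborescences, and every vertex has total weight 1. Hence F1 holds. Moreover, $g(S)$ is the weighted sum, over all red and blue trees, of the number of components that $S$ induces in the tree. In particular $g$ does not depend on $\lambda$.

**Lemma 2** *A GCI on colors 1 and 2 is violated iff its pair of color 1 is $\{a,c\}$, its pair of color 2 is $\{b,d\}$, and $S=V\setminus C$ for a vertex cover $C$ of $L$ with $|C|\le h$. The violation is then $(h+1-|C|)/(2N)$. The same is true if the leaves are omitted.*

**Proof:** Since $f_q(S)\ge x_{iq}$ for $i\in S$, the violation of any GCI is at most

$$\min(x_{s_1q_1},x_{t_1q_1})+\min(x_{s_2q_2},x_{t_2q_2})-1.\tag{2}$$

The only values above $1/2$ are $x_{a1}=x_{c1}=x_{b2}=x_{d2}=\lambda$. So the set $S$ of a violated GCI contains $\{a,c\}$ or $\{b,d\}$.

Suppose that $a,c\in S$. If $S$ contains the $a$–$c$ path of some red tree, then it meets every red and every blue tree. If not, it induces at least two components in every red tree. Either way $g(S)\ge2$. The same argument applies if $b,d\in S$.

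The left side therefore exceeds 3. As $3\lambda+1/2\le3$, all four of its terms equal $\lambda$, which identifies the two pairs. Thus $S$ meets every tree, and the violation is

$$4\lambda-1-g(S)=\frac{h+1}{2N}-\bigl(g(S)-2\bigr),\qquad\text{where } \frac{h+1}{2N}\le\frac13 .$$

Omitting $p_3$ or $p_4$ from $S$ splits a tree of weight $1/2$. Omitting an inner vertex of $P$ splits $P$ and all but at most one of the $R_v$, of total weight at least $1/2-w\ge1/3$. So $S$ contains the frame, and $S=V\setminus C$ with $C\subseteq V(L)$.

For any such set, deleting $v\in C$ splits $R_v$ into $\Delta+1$ components and splits no other tree. Hence $g(S)-2=\Delta w|C|=|C|/(2N)$. Lemma 1 now gives both directions. No step required the leaves to be present. ∎

### 2.2 Separation and Optimization

**Proof of Theorem 1:** GCS is in NP, because the absence of a linkage can be checked in polynomial time [15]. Vertex cover is NP-complete on 2-connected cubic planar graphs (Mohar [11]). Apply the construction to such a graph $L\neq K_4$ with $\Delta=1$, and set the variables of all further colors to zero. By (2), GCIs involving those colors hold. By Lemma 2, some GCI is violated iff $L$ has a cover of size at most $h$. All numerators and denominators are polynomial in $N$.

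In the short layout, deleting $a,p_1,p_2,c$ leaves the disjoint union of $L$, a vertex and a triangle, which is planar. In the long layout the maximum degree is five. No GCI with $S=V$ is violated, so all simple cross inequalities hold. ∎

Each color above is a convex combination of connected sets. So these vectors $x$ are also feasible for the relaxation of the column formulation F2 of [14].

The reduction also applies to large violations.

**Theorem 2** *There is a constant $\delta>0$ with the following property. Unless P = NP, no polynomial algorithm returns a violated GCI for every point of F1 that violates some GCI by at least $\delta$. This holds for $k=2$, $\gamma=(1,1)$ and maximum degree five.*

**Proof:** For some $\varepsilon>0$, vertex cover on cubic graphs has no polynomial $(1+\varepsilon)$-approximation unless P = NP [1]. Components $K_4$ can be solved separately. Put $\delta=\varepsilon/4$, and let $\tau\ge N/2$ be the minimum size of a cover of $L$.

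Run the supposed algorithm on the long layout with $\Delta=1$, for every $h$ with $h+1\le 2N/3$. Consider $h=\lceil\tau+2\delta N\rceil-1$. If this value is in the range, Lemma 2 shows that the algorithm returns a cover of size at most $h$. If not, the two smallest sets $L_i$ form such a cover. In both cases we obtain a cover of size less than $\tau+2\delta N\le(1+\varepsilon)\tau$. ∎

The objective of γ-CAP involves only $x$. Hardness of separation in the space of $(x,y)$ therefore does not by itself make the bound hard to compute. For that we need a vector $x$ such that every choice of $y$ fails.

**Theorem 3** *For every fixed $k\ge3$ and $\gamma=(1,\dots,1)$, computing the minimum of $\sum c_{iq}x_{iq}$ subject to F1 and all GCIs is NP-hard under Turing reductions.*

**Proof:** Let $Q$ be the projection of this feasible region onto $x$. Its vertices have polynomial encoding length. So membership in $Q$ can be decided with polynomially many computations of the minimum [7, Chapter 6]. We show that membership is hard.

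Let $L\ne K_4$ be cubic and 2-connected. Use the long layout with $\Delta=2N$, and omit the leaves. Then $x_{v1}+x_{v2}=w$ for $v\in V(L)$. Let color 3 consist of a spanning tree of $L-v$ with weight $w$ for each $v$, and a spanning tree of $L$ with weight $1-Nw$. Further colors are zero. This gives a point $(x,y)$ of F1. We claim that $x\in Q$ iff $L$ has no cover of size at most $h$.

Suppose that there is no such cover. The GCIs on colors 1 and 2 hold by Lemma 2, and those involving a zero color hold by (2). In color $q\in\{1,2\}$, the only trees meeting $L$ are the $R_v$, each of weight at most $w$. Match the weight of $R_v$ with the spanning tree of $L-v$, and match the remaining weights arbitrarily. This writes colors $q$ and 3 jointly as a convex combination of pairs of disjoint trees.

Every such pair satisfies every GCI on its two colors. Indeed, for one tree the quantity $x_{sq}+x_{tq}-f_q(S)$ is an integer at most 1, and it equals 1 only if the tree joins $s$ to $t$ inside $S$. This cannot happen for both trees. Hence $x\in Q$.

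Now let $C$ be a cover with $|C|\le h$, and let $y$ be any vector such that $(x,y)$ satisfies F1. Applying (1) to the two ends of an edge gives $y^q_{ij}+y^q_{ji}\le x_{iq}$. The vertices of $L$ have degree $\Delta+4$ in $G$, so (1) also gives

$$f_q(V\setminus C)\le f_q(V)+(\Delta+3)\sum_{v\in C}x_{vq}.$$

Since $f_q(V)\le1$ and $3h<\Delta$,

$$1+g(V\setminus C)\le 3+\frac{(\Delta+3)h}{2N\Delta}<3+\frac{h+1}{2N}=4\lambda .$$

By Lemma 1 this is a violated GCI. Hence $x\notin Q$. ∎

## 3 The Planar Case

**Theorem 4** *Given a planar graph $G$, any $k$ and $\gamma$, and a rational point satisfying F1, one can find a most violated GCI, or decide that none is violated, in polynomial time. Consequently, the minimum cost subject to F1 and all GCIs can be computed in polynomial time on planar graphs.*

There are two obstacles. The root arcs make the capacitated graph nonplanar, and we remove them in this section. Also, when $G[S]$ has 2-vertex separators, the terminals need not lie on a common face. The obstruction to a linkage may then involve many faces, which is the subject of section 4.

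Suppose that some GCI is violated. Call a GCI *extremal* if it has maximum violation and, subject to this, minimum $|S|$. We name its colors 1 and 2 and put $T=\{s_1,t_1,s_2,t_2\}$.

If $A\cap B=\{v\}$ and no edge joins $A\setminus\{v\}$ to $B\setminus\{v\}$, then (1) gives

$$f_q(A\cup B)=f_q(A)+f_q(B)-x_{vq}\ \ge\ f_q(B).\tag{3}$$

**Lemma 3** *For an extremal GCI, $G[S]$ is 2-connected.*

**Proof:** First, no vertex $v\in S$ meets all $s_1$–$t_1$ paths and all $s_2$–$t_2$ paths of $G[S]$. Such a vertex would give $f_q(S)\ge x_{s_qq}+x_{t_qq}-x_{vq}$ for $q=1,2$. This follows from F1 if $v\in\{s_q,t_q\}$, and from (3) otherwise. Adding the two inequalities and using $x_{v1}+x_{v2}\le1$ would prove the GCI. Taking $v=s_1$ or $v=s_2$, we see in particular that each pair is joined by a path in $G[S]$.

If $G[S]$ is not 2-connected, then $G[S]-v$ is disconnected for some $v$. By the above, one pair, say $s_1,t_1$, lies in a single component of $G[S]-v$. Let $U$ be another component, and put $A=U\cup\{v\}$. If $U$ contains no terminal, then by (3) the set $S\setminus U$ gives at least the same violation, a contradiction.

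So we may assume that $s_2\in U$. Then $t_2\notin A$, since otherwise an $s_2$–$t_2$ path would lie in $A$ and complete a linkage. Hence $A$ contains an $s_2$–$v$ path, and $G[S\setminus U]$ has no $(s_1,t_1;v,t_2)$-linkage. Replace $S$ by $S\setminus U$ and $s_2$ by $v$. By (3), the violation increases by

$$(f_1(A)-x_{v1})+(f_2(A)-x_{s_22})\ge0,$$

again a contradiction. ∎

Given the two colors and $T$, compute a maximum flow $z$ from $0$ to $T$ with capacities $y^1+y^2$. Let $\varphi$ be its value, and let

$$r_{ji}=y^1_{ji}+y^2_{ji}-z_{ji}+z_{ij}\ge0$$

be the residual capacities, with $z_{i0}=0$. For $T\subseteq S\subseteq V$, the number $g(S)-\varphi$ is the residual capacity entering $S$.

Let $S^*\subseteq V$ be the set of vertices that reach $T$ along arcs of positive residual capacity, and put $D=G[S^*]$. No such arc enters $S^*$, whether from the root or from another vertex. For $X\subseteq S^*\setminus T$ we therefore have

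$$g(S^*\setminus X)=\varphi+\operatorname{cost}(X),\qquad\text{where }\operatorname{cost}(X)=\sum_{j\in X,\ i\in S^*\setminus X,\ ji\in E}r_{ji}.\tag{4}$$

Note that $\operatorname{cost}(X\cup X')\le\operatorname{cost}(X)+\operatorname{cost}(X')$.

**Lemma 4** *For an extremal GCI, $S\subseteq S^*$ and $D$ is 2-connected.*

**Proof:** Every arc of positive residual capacity entering $S\cap S^*$ also enters $S$. Thus $g(S\cap S^*)\le g(S)$, and extremality gives $S\subseteq S^*$.

Suppose that $D-v$ is disconnected. By Lemma 3, one of its components $U$ misses $S$. Then (3) gives $g(S^*\setminus U)\le g(S^*)$. But $\operatorname{cost}(U)>0$ by the definition of $S^*$, which contradicts (4). ∎

It remains to delete a cheap set $X$ from the 2-connected planar graph $D$ so that no linkage survives. We only have to compete with sets whose deletion leaves a 2-connected graph.

## 4 A Certificate for the Absence of Linkages

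### 4.1 Facts and Their Consequences

Embed $D$, put a new vertex in each face, and join it to all vertices of that face. This gives a simple triangulation $\hat D$. The new arcs have $r=0$.

Draw the dual of $\hat D$ with straight edges, so that the face corresponding to $s_1$ is unbounded. Call the faces of this drawing *cells*. Draw $\hat D$ with each vertex in its cell, and each edge as a polygonal curve that meets the dual drawing only where it crosses its own dual edge. We take these drawings in general position. They can be constructed in polynomial time.

Write $[ab]$ for the straight segment between vertices $a$ and $b$. For polygonal curves $\alpha$ and $\beta$, neither containing an end of the other, let $\alpha\cdot\beta$ be their number of crossings modulo 2 after a small perturbation. This number is additive under concatenation, and it is zero for two closed curves.

**Definition 2** *A* **fact** *is a tuple $(u,v,a,b,\varepsilon)$, where $u,v,a,b$ are distinct vertices of $D$ and $\varepsilon\in\{0,1\}$. A set $X\subseteq V(D)\setminus T$* **satisfies** *it if there is a $u$–$v$ curve $\alpha$ with $\alpha\cdot[ab]=\varepsilon$ that, apart from its ends, meets no vertex of $D$ and no edge of $D-X$.*

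A satisfied fact stays satisfied when $X$ grows.

**Definition 3** *Let $\Phi$ be a set of facts. A pair $(A_1,A_2)$ of disjoint vertex sets with $s_i,t_i\in A_i$ is* **consistent** *with $\Phi$ if it obeys two rules.*

*(R1) If $\Phi$ contains $(u,v,a,b,0)$ and $(u,v,a,b,1)$, and $a,b\in A_i$, then $A_i$ contains $u$ or $v$.*

*(R2) If $\Phi$ contains $(a,c,b,d,\varepsilon)$ and $(b,d,a,c,\varepsilon')$ with $\varepsilon+\varepsilon'+[ac]\cdot[bd]\equiv1 \pmod 2$, then we do not have both $a,c\in A_1$ and $b,d\in A_2$.*

*The set $\Phi$* **carries** *$(u,v)$ to $(u',v')$ if every consistent pair with $u\in A_1$ and $v\in A_2$ has $u'\in A_1$ and $v'\in A_2$.*

For $\Phi$ of bounded size this condition involves boundedly many vertices, so it can be tested by enumeration.

**Lemma 5** *If $X$ satisfies every fact of $\Phi$, then the vertex sets of any $(s_1,t_1;s_2,t_2)$-linkage in $D-X$ are consistent with $\Phi$.*

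**Proof:** For (R1), let $\alpha$ and $\alpha'$ be curves for the two facts. If an $a$–$b$ path $P$ of $D-X$ avoided $u$ and $v$, the closed curves $\alpha+\alpha'$ and $P+[ab]$ would cross an odd number of times.

For (R2), let $\alpha$ and $\beta$ be curves for the two facts. Expanding $(\alpha+[ac])\cdot(\beta+[bd])=0$ gives $\alpha\cdot\beta=1$. If $P,P'$ were an $(a,c;b,d)$-linkage in $D-X$, the closed curves $\alpha+P$ and $\beta+P'$ would cross an odd number of times. ∎

### 4.2 Existence of a Narrow Certificate

Let $H$ be a 2-connected induced subgraph of $D$ that contains $T$, with the inherited drawing. Each of its faces is bounded by a cycle.

A face $F$ of $H$ *witnesses* the fact $(u,v,a,b,\varepsilon)$ if $u,v$ lie on its boundary, $a,b\in V(H)$, and a $u$–$v$ curve $\alpha$ through $F$ has $\alpha\cdot[ab]=\varepsilon$. The parity is the same for all such curves, because $a$ and $b$ can be joined by a curve avoiding $F\cup\{u,v\}$.

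If $a,b,c,d$ lie on a face in this cyclic order, then curves through it from $a$ to $c$ and from $b$ to $d$ cross an odd number of times. By the expansion used in Lemma 5, that face witnesses two facts of the form required in (R2). Separators supply the facts for (R1).

**Lemma 6** *If $a$ and $b$ lie in different components of $H-\{u,v\}$, then both $(u,v,a,b,0)$ and $(u,v,a,b,1)$ are witnessed by faces of $H$.*

**Proof:** Draw one $u$–$v$ curve in every face that contains both $u$ and $v$. Consider two consecutive edges at $u$ with no curve between them. They lie on a face that avoids $v$, so they lead to the same component of $H-\{u,v\}$.

Every component has an edge to $u$. Hence there are at least two curves, and each of the regions into which they cut the sphere contains at most one component. The two curves bounding the region of $a$ separate $a$ from $b$. Their crossing parities with $[ab]$ therefore differ. ∎

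We use two classical theorems.

- **Tutte [16].** A 2-connected graph has a tree decomposition in which adjacent bags share exactly two vertices and every torso is a cycle or is 3-connected. The *torso* of a bag is the graph it induces, with an edge added on each pair that it shares with an adjacent bag.
- **Perl and Shiloach [13].** A 3-connected plane graph has an $(a,c;b,d)$-linkage for distinct $a,b,c,d$, unless these vertices lie on a face in this cyclic order. The same is evident for a cycle.

Fix such a decomposition of $H$. For a bag $B$, every component of $H-B$ has exactly two neighbors, and they form a shared pair. Every shared pair of $B$ arises in this way.

Each torso has a plane embedding in which *the vertices of any face lie, in the same cyclic order, on a face of $H$*. To see this, take a shared pair $\{u,v\}\subseteq B$. The torso minus $\{u,v\}$ is connected, so $B\setminus\{u,v\}$ lies in one of the regions in the proof of Lemma 6. Replace everything outside that region by a single edge $uv$. This shortens two face boundaries and leaves the other surviving faces unchanged. Repeating it for every shared pair yields the torso.

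**Lemma 7** *Let $a,b,c,d$ be distinct vertices such that $H$ has no $(a,c;b,d)$-linkage. Let $B$ be a bag such that no component of $H-B$ contains two of them. Then there is a set of at most 40 facts with which no pair having $a,c\in A_1$ and $b,d\in A_2$ is consistent. Each of these facts is witnessed by a face with at least two vertices in $B$. If $a,b,c,d\in B$, then they lie on a common face of $H$.*

**Proof:** For $e\in\{a,b,c,d\}$, let $\pi(e)=\{e\}$ if $e\in B$. Otherwise let $\pi(e)$ be the two neighbors of the component of $H-B$ containing $e$. In the latter case, $\pi(e)$ either contains the partner of $e$ or separates $e$ from it. Whenever it separates them, include the two facts of Lemma 6. This uses at most 8 facts. By (R1), a consistent pair with $a,c\in A_1$ and $b,d\in A_2$ then provides

$$a'\in\pi(a)\cap A_1,\quad c'\in\pi(c)\cap A_1,\quad b'\in\pi(b)\cap A_2,\quad d'\in\pi(d)\cap A_2 .$$

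Consider any of the at most 16 choices from the four sets $\pi(e)$ with $\{a',c'\}\cap\{b',d'\}=\emptyset$. We claim that the torso has no disjoint $a'$–$c'$ and $b'$–$d'$ paths, even if one-vertex paths are allowed.

Suppose that it has. To each path add the components of $H-B$ that contain the original vertices of its pair. For each of its edges that is not in $H$, also add one component attached to the two ends of that edge. We obtain two connected sets of $H$. A component added for an edge has both neighbors on its path, while every added component has at least one neighbor on its path. Also, no component contains two of $a,b,c,d$. So the two sets are disjoint and contain a linkage, a contradiction.

The torso is 2-connected, so the claim forces $a'\ne c'$ and $b'\ne d'$. By the theorem of Perl and Shiloach, $a',b',c',d'$ lie in this cyclic order on a face of the torso, and hence on a face of $H$. Include the two facts, witnessed by this face, that exclude the choice through (R2). In total we use at most $8+32$ facts. ∎

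The next lemma shows that the certificate can be arranged as a chain in which each face is needed only briefly. This will let us pay for each face once.

**Lemma 8** *Suppose that $H$ has no $(s_1,t_1;s_2,t_2)$-linkage. Then there are ordered pairs $M_0=(s_1,s_2),M_1,\dots,M_{\ell+1}=(t_2,t_1)$ and sets $\Phi_0,\dots,\Phi_\ell$ of at most 44 facts each, such that:*

*(i) $\Phi_j$ carries $M_j$ to $M_{j+1}$;*

*(ii) a witnessing face can be chosen for each member of each $\Phi_j$, so that a face chosen in both $\Phi_i$ and $\Phi_j$ has $|i-j|\le2$.*

**Proof:** Every consistent pair meets the condition expressed by $M_0$, and none meets the one expressed by $M_{\ell+1}$. So the statement is unaffected by exchanging the names $s_2$ and $t_2$. If Lemma 7 applies to the four terminals at some bag, take $\ell=0$.

*A sequence of separators.* Otherwise, point each bag $B$ along the tree toward a component of $H-B$ that contains two terminals. Some two adjacent bags point at each other. This gives two disjoint connected sets, on opposite sides of a tree edge, each containing two terminals. As there is no linkage, we may assume that one contains $s_1,s_2$ and the other $t_1,t_2$.

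Take the smallest subtree containing all bags that meet $\{s_1,s_2\}$, and the corresponding subtree for $\{t_1,t_2\}$. These subtrees are disjoint. Let $B_0,\dots,B_\nu$ be the shortest path from the first to the second. No component of $H-B_0$ contains both $s_1$ and $s_2$, since otherwise the first subtree would avoid $B_0$. The same holds for $B_\nu$ and $t_1,t_2$.

For $1\le j\le\nu$, the pair $Z_j=B_{j-1}\cap B_j$ contains no terminal. The corresponding tree edge divides $V(H)\setminus Z_j$ into a *near side* containing $s_1,s_2$ and a *far side* containing $t_1,t_2$.

By Menger's theorem there are two disjoint paths from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. They must be a path $Q_1$ from $s_1$ to $t_2$ and a path $Q_2$ from $s_2$ to $t_1$. Each meets each $Z_j$ exactly once. Order $Z_j=(u_j,v_j)$ so that $u_j\in Q_1$ and $v_j\in Q_2$. Put $Z_0=(s_1,s_2)$ and $Z_{\nu+1}=(t_2,t_1)$.

If $Z_j$ and $Z_{j+1}$ are disjoint, where $0\le j\le\nu$, then

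$$H\text{ has no }(u_j,v_{j+1};v_j,u_{j+1})\text{-linkage.}\tag{5}$$

Indeed, such a linkage cannot enter the near side of $Z_j$ (if $j\ge1$) or the far side of $Z_{j+1}$ (if $j<\nu$). The parts of $Q_1,Q_2$ before $Z_j$ and after $Z_{j+1}$ would therefore extend it to an $(s_1,t_1;s_2,t_2)$-linkage.

*Thinning the sequence.* Call two of $Z_1,\dots,Z_\nu$ *close* if they intersect or if one face contains both. Consecutive pairs are close, by (5) and the last assertion of Lemma 7. Let $M_1=Z_1,\dots,M_\ell=Z_\nu$ be a shortest subsequence in which consecutive pairs are close. By minimality, no face contains both $M_j$ and $M_{j+2}$, for $1\le j\le\ell-2$.

*The facts.* For $0\le j<\ell$, the pair $M_{j+1}$ separates $s_1$ from $t_1$ and $s_2$ from $t_2$. Put the four corresponding facts of Lemma 6 into $\Phi_j$. They force one vertex of $M_{j+1}$ into $A_1$ and the other into $A_2$. It remains to exclude the wrong order.

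For $j=0$, add the facts of Lemma 7 for $(s_1,v_1;s_2,u_1)$ and $B_0$. That lemma applies by (5).

For $1\le j<\ell$, write $M_j=(u,v)$ and $M_{j+1}=(u',v')$. If the pairs intersect, then $u=u'$ or $v=v'$, and nothing more is needed. Otherwise one face contains all four vertices. On it, $\{u,u'\}$ does not alternate with $\{v,v'\}$, because of $Q_1$ and $Q_2$. Nor does $\{u,v\}$ alternate with $\{u',v'\}$, since these pairs are joined by disjoint paths through the near side of $M_j$ and the far side of $M_{j+1}$. So $\{u,v'\}$ alternates with $\{v,u'\}$. Add the two facts for (R2) that this face witnesses.

Finally, let $\Phi_\ell$ be given by Lemma 7 for $(u_\nu,t_1;v_\nu,t_2)$ and $B_\nu$. No consistent pair has $u_\nu\in A_1$ and $v_\nu\in A_2$, so $\Phi_\ell$ carries $M_\ell$ to $M_{\ell+1}$ vacuously. This proves (i).

*Reuse of faces.* A face chosen in $\Phi_0$ has two vertices in $B_0$. A face chosen in $\Phi_\ell$ has two vertices in $B_\nu$. A face chosen in any other $\Phi_j$ contains $M_{j+1}$.

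Let a face be chosen in $\Phi_i$ and $\Phi_j$, and let $i<m\le j$. Its boundary cycle has two vertices outside the far side of $M_m$, and two vertices outside the near side. If the cycle meets both sides, it passes through both vertices of $M_m$. If it misses one side, one of these two pairs of vertices is $M_m$ itself. So the face contains all of $M_{i+1},\dots,M_j$, which forces $j-i\le2$. ∎

## 5 A Separation Algorithm

### 5.1 The Cost of One Face

For a face $F$ of a graph $H$ as in section 4.2, let $X_F$ be the set of vertices of $D$ inside $F$. No edge joins two different such sets, so

$$\sum_F\operatorname{cost}(X_F)=\operatorname{cost}(V(D)\setminus V(H)).\tag{6}$$

Call a set of facts *small* if it has at most $3\cdot44=132$ members. There are polynomially many small sets.

**Lemma 9** *There is a polynomial algorithm that, given a nonempty small set $\Psi$, either fails or returns a set $X(\Psi)\subseteq V(D)\setminus T$ satisfying all facts of $\Psi$. Suppose that a face $F$ of some 2-connected induced subgraph $H\supseteq T$ witnesses all of $\Psi$. Then the algorithm does not fail, and $\operatorname{cost}(X(\Psi))\le\operatorname{cost}(X_F)$.*

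**Proof:** A dual edge traversed with the cell of $j$ on its left and the cell of $i$ on its right gets length $r_{ji}$. Define *triangulated walks* between dual vertices recursively.

- A single directed dual edge is a triangulated walk.
- Triangulated walks from $p$ to $p'$ and from $p'$ to $p''$ may be concatenated if $p,p',p''$ are the corners, in counterclockwise order, of a triangle that contains no terminal.

A *contour* is a triangulated walk that uses at least one triangle, closed by one more dual edge. It may cross or repeat itself.

*A contour defines a set.* In the sum of the oriented boundaries of its triangles, the inner sides cancel and the contour remains. So the number $\mu$ of triangles covering a generic point equals the winding number of the contour around that point. Thus $\mu$ is nonnegative and constant on each cell. It is zero on the cells of the terminals, and positive on the left of every edge of the contour.

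Let $X$ be the set of vertices of $D$ whose cells have $\mu>0$. If $ji$ is an edge of $D$ with $j\in X$ and $i\notin X$, the winding number drops from $j$ to $i$. So the contour traverses the dual edge with $j$ on its left. Hence $\operatorname{cost}(X)$ is at most the length of the contour.

*A contour proves facts.* A *contact* with $u\in V(D)$ is an occurrence in the contour of an edge that has the cell of $u$ on its right. Contacts with $u$ and with $v$ define a curve. It runs from $u$ along an edge of $\hat D$ to its contact, along the contour to the other contact, and along an edge of $\hat D$ to $v$.

Every edge of $D$ crossed by the contour has an end in $X$. So, apart from its ends, this curve meets no vertex of $D$ and no edge of $D-X$. Say that the contour *realizes* $(u,v,a,b,\varepsilon)$ if some such curve crosses $[ab]$ with parity $\varepsilon$. In that case $X$ satisfies the fact.

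*Finding a contour.* A nondeterministic automaton with six states can read the edges of a contour and check that one fact is realized. It has an initial state, a final state, and four states that record which end was contacted first and the parity so far. The product automaton for $\Psi$ has a bounded number of states.

Let $n'$ be the number of dual vertices. Index a table by two dual vertices, two states, and a number of edges up to $n'$. Each entry is the least length of a triangulated walk with these ends and this many edges that can take the automaton from the first state to the second. The two rules above fill the table in polynomial time. Trying each closing edge, we obtain a shortest contour with at most $n'$ edges that realizes all of $\Psi$. Return its set $X$, or fail if there is no such contour.

*Comparison with a face.* Let $\hat X_F$ be the set of vertices of $\hat D$ inside $F$. Since $H$ is induced, every edge of $D$ inside $F$ has an end in $X_F$. That end is adjacent to the new vertices on both sides of the edge. It follows that $\hat X_F$ is connected in $\hat D$. It is also adjacent to every vertex on the boundary of $F$. The same holds for the other faces of $H$, so the complement of $\hat X_F$ is connected as well.

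The cut around $\hat X_F$ is therefore dual to a simple polygon. Its interior consists of the cells of $\hat X_F$, because the cell of $s_1$ is unbounded. Triangulate this polygon and traverse it counterclockwise. This is a contour with at most $n'$ edges and of length $\operatorname{cost}(X_F)$. It has a contact with every vertex on the boundary of $F$, and the resulting curves run through $F$. So it realizes every fact that $F$ witnesses. ∎

### 5.2 Combining the Faces

ALGORITHM PLANAR FOR GCS

*Perform Steps 0 to 2 for every ordered pair of distinct colors and every ordered quadruple $s_1,t_1,s_2,t_2$ of distinct vertices.*

**Step 0** Initialization.

*Compute $r$, $S^*$ and $D$ as in section 3. If $D$ is not 2-connected, skip this choice. Compute the sets $X(\Psi)$ by Lemma 9, and put $X(\emptyset)=\emptyset$.*

**Step 1** Auxiliary digraph.

*Create a node $(M,\Phi)$ for each ordered pair $M$ of vertices of $D$ and each small set $\Phi$. Add two kinds of arcs:*

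- *a purchase arc from $(M,\Phi)$ to $(M,\Phi')$, of length $\operatorname{cost}(X(\Psi))$, whenever $X(\Psi)$ is defined and $\Phi'\subseteq\Phi\cup\Psi$;*
- *a deduction arc from $(M,\Phi)$ to $(M',\Phi)$, of length 0, whenever $\Phi$ carries $M$ to $M'$.*

**Step 2** Candidate inequality.

*Find a shortest path from $((s_1,s_2),\emptyset)$ to $((t_2,t_1),\emptyset)$. If there is one, let $X$ be the union of the sets $X(\Psi)$ on its purchase arcs. Record the inequality with $S=S^*\setminus X$.*

**Step 3** Output.

*Return a most violated recorded inequality, or report that none is violated.*

**Proof of Theorem 4:** The algorithm runs in polynomial time.

We first show that every recorded inequality is a GCI. The set $X$ satisfies every fact that occurs on the path. Suppose that $D-X$ had a linkage, with vertex sets $A_1$ and $A_2$. By Lemma 5 and induction along the path, every pair $(u,v)$ on it would have $u\in A_1$ and $v\in A_2$. This is false for the last pair $(t_2,t_1)$. Note also that $\operatorname{cost}(X)$ is at most the length of the path.

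Now suppose that some GCI is violated. Take an extremal one, with set $S$, and consider the iteration with its colors and terminals. By Lemmas 3 and 4, this iteration is not skipped, and $H=G[S]$ is a 2-connected induced subgraph of $D$. Apply Lemma 8, and let $\Psi_F$ be the set of facts for which the face $F$ was chosen. By (ii), $\Psi_F$ is small.

Build a path in stages $j=0,\dots,\ell$. In stage $j$, keep only facts of $\Phi_j\cup\Phi_{j+1}\cup\Phi_{j+2}$, where sets with index above $\ell$ are empty. Purchase $\Psi_F$ for each face $F$ first chosen in $\Phi_j$. By (ii), each fact of $\Phi_j$ was purchased in stage $j-2$, $j-1$ or $j$, and has been kept since. So a deduction arc leads from $M_j$ to $M_{j+1}$. After the last stage, discard all facts.

Each face is paid for at most once. By Lemma 9 and (6), this path has length at most $\operatorname{cost}(S^*\setminus S)$. By (4), the recorded inequality is violated at least as much as the extremal one.

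Finally, the constraints of F1 can be separated by minimum cuts [14]. Separating them first and the GCIs afterwards, the ellipsoid method [7] computes the bound in polynomial time. ∎

The exponent of this algorithm is large, and we do not propose it as a practical routine. Graphs that are one, two or three vertex deletions away from planarity remain unclassified. Theorems 1 to 3 concern the GCIs themselves, and do not exclude a tractable larger class of valid inequalities that implies them.
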